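# On the Limits of Dual LMIs for Absolute Stability Analysis: Undecidability for Second-Order Plants with Repeated Slope-Restricted Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns continuous-time feedback systems made of a stable, strictly proper linear plant and one scalar nonlinearity, with slope in $[0,1]$, repeated in $m$ channels. When the linear matrix inequality (LMI) with static O'Shea-Zames-Falb multipliers is infeasible, a rank-one dual solution is known to disprove absolute stability. We ask how far such instability certificates can reach. For first-order plants, infeasibility always yields a rank-one solution, so the LMI is exact. For second-order plants with rational coefficients, we prove that absolute stability is undecidable, even if $m$ is a fixed constant and a rank-two dual solution is supplied. We also construct a second-order plant that is not absolutely stable, although every computable and every piecewise linear nonlinearity of the class gives a globally asymptotically stable loop. The same results hold for odd nonlinearities. Repetition is essential: with independent nonlinearities, finitely many Hurwitz tests decide the second-order case.

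## I. Introduction

Recurrent neural networks and neural controllers apply one activation function to many signals. This has renewed interest in absolute stability for *repeated* slope-restricted nonlinearities. The standard test combines integral quadratic constraints [1] with O'Shea-Zames-Falb (OZF) multipliers [2], [3]. It takes the form of an LMI and is only sufficient.

Gyotoku et al. [4] asked what can be concluded when this LMI fails. They showed that a rank-one dual solution yields a piecewise linear destabilizing nonlinearity and a nonzero equilibrium, and they illustrated this on second-order plants. Related instability certificates exist in discrete time [5], [6] and for ReLU systems [7]. For dynamic multipliers in discrete time, failure of the test implies instability with vector-valued nonlinearities [8], but need not imply it with scalar ones [9]. It is natural to hope that higher-rank dual solutions, or a hierarchy of dual problems, would complete the method of [4], at least for plants of low order.

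We show that this is impossible already at order two. For stable, strictly proper plants and the slope interval $[0,1]$, the results are as follows.

1. At order one, the certificate of [4] is complete. At order two, a feasible dual LMI always has a solution of rank at most two (Proposition 2).
2. At order two, absolute stability is undecidable, and no family of algorithmically checkable instability certificates is complete (Theorem 2).
3. Some second-order plant has destabilizing nonlinearities, none of which is computable or piecewise $C^1$ (Theorem 3).

Stability questions are known to be undecidable for saturated discrete-time systems [10], switched linear systems [11], [12], and polynomial vector fields [13], [14]. To our knowledge, these results do not reach autonomous flows in the plane, whose dynamics are severely limited by the Poincaré-Bendixson theorem. Indeed, the planar Markus-Yamabe theorem [15], [16] makes our problem decidable when the nonlinearities are independent (Proposition 3).

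Our trajectories therefore do not simulate a machine. The computation is stored in the derivative of the unknown nonlinearity. We build a damped Hamiltonian oscillator that has an undamped orbit exactly when this derivative, after rescaling, solves a prescribed functional equation (Theorem 1). Repetition lets one straight edge of the orbit compare different parts of the same function.

*Notation:* We write $\mathrm{He}\{M\}=M+M^T$ and $\partial_i=\partial/\partial x_i$, and $\|\cdot\|$ is the Euclidean norm. Identities involving measurable functions or derivatives of Lipschitz functions hold almost everywhere. The empty word is $\emptyset$, and $|\omega|$ is the length of a word $\omega$. We abbreviate "recursively enumerable" to r.e.

## II. Static OZF Multipliers and Dual LMIs

### A. Feedback System and Absolute Stability

We consider the feedback system
$$\Sigma:\quad \dot x=Ax+Bw,\qquad z=Cx,\qquad w_i=\phi(z_i)\quad(i=1,\dots,m),$$
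where $A\in\mathbb R^{n\times n}$ is Hurwitz.

**Definition 1.** We write $\phi\in\mathrm{slope}[0,1]$ if $\phi(0)=0$ and both $\phi$ and $\bar\phi(u):=u-\phi(u)$ are nondecreasing. The system $\Sigma$ is *stable* if the origin is globally asymptotically stable. It is *absolutely stable* if it is stable for every $\phi\in\mathrm{slope}[0,1]$. In the *odd case*, only odd $\phi$ are admitted.

Both classes are invariant under the rescaling $\phi\mapsto\phi(X\,\cdot)/X$ with $X>0$. It corresponds to the change of state $x\mapsto x/X$.

### B. LMIs for Absolute Stability and Their Dual

**Primal LMI.** Find a symmetric $P$ and a doubly hyperdominant $M$ such that
$$\begin{bmatrix}\mathrm{He}\{PA\}&PB+C^TM\\ B^TP+M^TC&-\mathrm{He}\{M\}\end{bmatrix}\prec0 .$$
Here, $M$ is doubly hyperdominant if its off-diagonal entries are nonpositive and its row and column sums are nonnegative. In the odd case, this is required only after replacing $M_{ij}$ by $-|M_{ij}|$ for $i\ne j$.

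**Dual LMI.** Find a nonzero $H=\begin{bmatrix}H_{11}&H_{12}\\H_{12}^T&H_{22}\end{bmatrix}\succeq0$ such that
$$\mathrm{He}\{AH_{11}+BH_{12}^T\}=0,\qquad Y(H):=H_{12}^TC^T-H_{22}\in\mathcal K .$$
The convex cone $\mathcal K$ consists of the matrices $Y$ for which there are $f,g\in\mathbb R^m_+$ with $Y_{ii}=f_i+g_i$ and $Y_{ij}\le g_i+f_j$. In the odd case, the last inequality is $|Y_{ij}|\le g_i+f_j$.

**Proposition 1** ([4]). *In either case, feasibility of the primal LMI implies absolute stability, and the primal LMI is infeasible if and only if the dual LMI is feasible. If the dual LMI has a rank-one solution, then $\Sigma$ has a nonzero equilibrium for some admitted $\phi$.*

## III. Results for Two Decidable Cases

### A. Rank Reduction and First-Order Plants

**Proposition 2.** *If the dual LMI is feasible, it has a solution of rank at most $n$. In particular, for $n=1$ the primal LMI is necessary and sufficient for absolute stability, also in the odd case.*

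*Proof.* Let $H$ be a solution. If $H_{11}=0$, then $H_{12}=0$ and $Y(H)=-H_{22}$ has a nonnegative diagonal, which forces $H=0$. Hence $H_{11}\neq0$.

Let $S=H_{22}-H_{12}^TH_{11}^{+}H_{12}\succeq0$, where $H_{11}^+$ is the pseudoinverse. Then $H'=H-\mathrm{diag}(0,S)$ is positive semidefinite, has the rank of $H_{11}$, and satisfies the equality constraint. The choice $f_i=g_i=S_{ii}/2$ shows that $S\in\mathcal K$. Thus $Y(H')=Y(H)+S\in\mathcal K$. The last assertion follows from Proposition 1. ∎

### B. Second-Order Plants with Independent Nonlinearities

The planar Markus-Yamabe theorem [15], [16] states that an equilibrium of a $C^1$ vector field on $\mathbb R^2$ is globally asymptotically stable if the Jacobian is Hurwitz everywhere. We record a consequence for Lipschitz nonlinearities. The proof uses the transversal estimate that goes back to Olech [17].

**Proposition 3.** *Let $n=2$, and let $w_i=\phi_i(z_i)$ with independent $\phi_i\in\mathrm{slope}[0,1]$. The loop is stable for all such $\phi_i$ if and only if $A+B\Delta C$ is Hurwitz for every diagonal $\Delta$ with entries in $\{0,1\}$.*

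*Proof.* Necessity follows by taking linear $\phi_i$. For sufficiency, the trace and determinant of $A+B\Delta C$ are affine in each entry of $\Delta$, so the matrix is Hurwitz for all entries in $[0,1]$. Hence the closed-loop field $\mathbf f$ has negative divergence and satisfies $c_1\|x\|\le\|\mathbf f(x)\|\le c_2\|x\|$, with $c_1,c_2>0$ independent of the $\phi_i$.

For smooth $\phi_i$, the loop is stable by [15], [16]. The function $N(\xi)=\max_{t\ge0}\|x(t;\xi)\|$ is then locally Lipschitz for $\xi\ne0$. Where it is differentiable, its gradient is that of $\|x(t_*;\cdot)\|$ for a maximizing time $t_*$. If $t_*=0$, this gradient has norm one.

If $t_*>0$, then $x_*=x(t_*;\xi)$ is orthogonal to $\mathbf f(x_*)=J\mathbf f(\xi)$, where $J$ is the Jacobian of the flow and $0<\det J\le1$. The derivative in a unit direction $e$ therefore has modulus
$$\frac{|\det[J\mathbf f(\xi),Je]|}{\|\mathbf f(x_*)\|}\le\frac{c_2\|\xi\|}{c_1\|x_*\|}\le\frac{c_2}{c_1}.$$
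Since $N(\xi)\to0$ as $\xi\to0$, we obtain $\|x(t)\|\le(c_2/c_1)\|x(0)\|$.

By mollification, this bound holds for all $\phi_i\in\mathrm{slope}[0,1]$. The divergence theorem excludes periodic orbits, so by the Poincaré-Bendixson theorem every solution accumulates at the origin. The bound then gives convergence. ∎

## IV. Main Results for Realization of Functional Equations by Second-Order Plants

### A. Dilation Equations

**Definition 2.** A *dilation equation* has the form
$$\rho(t):=\sum_{k=1}^Kc_k\,v_{i_k}(\lambda_kt-\mu_k)=0\qquad(t\in\mathbb R).\tag{1}$$
The unknowns $v_1,\dots,v_q:\mathbb R\to[0,1]$ are measurable and vanish outside $[0,1]$, and $v_0$ is the indicator of $[0,\infty)$. The coefficients $c_k\in[-1,1]$ are rational. The *pattern* of (1) consists of the integers $q\ge1$, $K$, $i_k\in\{0,\dots,q\}$, $\lambda_k\ge1$ and $\mu_k\ge0$.

The equation is *balanced* if, for every choice of the unknowns, $\rho$ has compact support and
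$$\int t^j\rho(t)\,dt=0\qquad(j=0,1,2).\tag{2}$$

Put $L=1+\max_k\mu_k$. The function $\rho$ vanishes for $t<0$ and is constant for $t>L$. For a balanced equation, it is thus supported in $[0,L]$.

### B. Concrete Construction of the Plant

Given a balanced equation, we proceed in four steps.

**Step 1: constants.** Set
$$Q=q+3,\qquad \Lambda=Q\max_k\lambda_k,\qquad \sigma=\frac1{8\Lambda},\qquad \varepsilon=\frac\sigma L,$$
$$\gamma=4\Lambda,\qquad \kappa=\frac{2Q}\sigma,\qquad \eta=\frac1{32K+8\kappa/\sigma}.$$
Let $p_0=1$ and $p_i=i+2$ for $1\le i\le q$, and put
$$a_k=Q\lambda_k,\qquad b_k=p_{i_k}-\varepsilon\mu_k .$$
Then $\sigma\le1/32$, $0<b_k\le a_k\le\Lambda$, $2b_k\le\gamma$ and $\gamma\sigma=1/2$.

**Step 2: zones.** The unknown $v_i$ will be stored as the slope of $\phi$ on $[p_i,p_i+\varepsilon]$. We will force the slope to be one on $[1,2]$, and zero on $[0,1/2]$ and on
$$\mathcal Z=[\tfrac12,1]\cup\Big([2,\kappa]\setminus\bigcup_{i=1}^q(p_i,p_i+\varepsilon)\Big).$$
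Write $I(a)=[a(1-\sigma),a(1+\sigma)]$. Choose finite sets $\mathcal A_0,\mathcal A_1$ of positive rationals such that
$$\bigcup_{a\in\mathcal A_0}I(a)=\mathcal Z,\qquad\bigcup_{a\in\mathcal A_1}I(a)=[1,2],\qquad a_1,\dots,a_K\in\mathcal A_0 .\tag{3}$$
This is possible. Each interval $[u,u']$ to be covered has $u\le Q$ and $u'-u\ge1/2$, so that $u'/u\ge(1+\sigma)/(1-\sigma)$. Moreover, $I(a_k)\subset[Q-\frac18,\Lambda+\frac18]\subset\mathcal Z$. Looking at the endpoints in (3), we find
$$a_-:=\frac1{1+\sigma}\in\mathcal A_0,\qquad a_+:=\frac1{1-\sigma}\in\mathcal A_1,\qquad a_*:=\frac\kappa{1+\sigma}\in\mathcal A_0 .$$

**Step 3: energy and damping.** Let $\phi\in\mathrm{slope}[0,1]$ be odd. Let $F$ and $\bar F$ be the primitives of $\phi$ and $\bar\phi$ that vanish at zero. Both are even and convex. Define
$$\begin{aligned}
U(u)&=\sum_{a\in\mathcal A_0}F(au)+\sum_{a\in\mathcal A_1}\bar F(au),\\
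V_0(x)&=U(x_1+x_2)+U(x_1-x_2)+F(\gamma x_1)+F(\gamma x_2),\\
T_k(x)&=F(a_kx_1+b_kx_2)+F(a_kx_1-b_kx_2)-2F(a_kx_1)-2F(b_kx_2),\\
V_1(x)&=\sum_{k=1}^K c_ka_k^{-2}\,T_k(x),\qquad V=V_0+\eta V_1,\\
R(y)&=\phi(\kappa y)-\phi(\kappa y/2)+\bar\phi(2\kappa y/\sigma)-\bar\phi(\kappa y/\sigma).
\end{aligned}$$
The closed loop is the damped Hamiltonian system
$$\dot x_1=\partial_2V(x),\qquad \dot x_2=-\partial_1V(x)-\eta R(x_2).\tag{4}$$

**Step 4: the matrices.** We have $\nabla F(c^Tx)=c\,\phi(c^Tx)$ and $\bar\phi(u)=u-\phi(u)$. Hence (4) is a system $\Sigma$ with rational matrices $(A,B',C')$ that do not depend on $\phi$. The matrix
$$A=\begin{bmatrix}0&\Omega\\-\Omega&-\eta\kappa/\sigma\end{bmatrix},\qquad \Omega=2\sum_{a\in\mathcal A_1}a^2,$$
is Hurwitz. Finally, set
$$B=\tfrac12\begin{bmatrix}B'&-B'\end{bmatrix},\qquad C=\begin{bmatrix}C'\\-C'\end{bmatrix}.$$
For an arbitrary $\phi\in\mathrm{slope}[0,1]$, the plant $(A,B,C)$ gives the system (4) for the odd part $\phi^\circ(u)=(\phi(u)-\phi(-u))/2$, which again belongs to $\mathrm{slope}[0,1]$.

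The construction is effective. The data $m$, $A$ and $C$ depend only on the pattern of (1).

### C. Characterization of Destabilizing Nonlinearities

The functions $V_0$ and $V$ are even in each variable, and $V_0$ is convex. Each $T_k$ vanishes on both axes, so
$$V(t,0)=V(0,t)=V_0(0,t).\tag{5}$$
We also have
$$\partial_2V_0(x)=U'(x_1+x_2)-U'(x_1-x_2)+\gamma\phi(\gamma x_2).\tag{6}$$
For $x_2\ge0$, this is a positive combination of nonnegative increments of $\phi$ and $\bar\phi$, and it is nondecreasing in $x_2$.

**Lemma 1.** *For every odd $\phi\in\mathrm{slope}[0,1]$, the following assertions hold.*

*(i) The map $\eta\nabla V_1$ is $\frac14$-Lipschitz, and $U'(u)\ge u/2$ for $u\geq0$. Moreover, $x^T\nabla V\ge\frac34\|x\|^2$, and $x_2\dot x_1-x_1\dot x_2\ge\frac12\|x\|^2$ along (4).*

*(ii) For $x_2\ge0$, we have $\frac12\partial_2V_0\le\partial_2V\le\frac32\partial_2V_0$. Along (4), $\dot V=-\eta R(x_2)\,\partial_2V\le0$.*

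*(iii) The system (4) is not stable if and only if, for some $E>0$,*
$$R(x_2)\,\partial_2V(x)=0\quad\text{on }\Gamma=\{x:V(x)=E\}.\tag{7}$$
*In that case $\Gamma$ is a periodic orbit.*

*Proof of (i).* The gradient of $T_k$ has Lipschitz constant at most $4a_k^2+4b_k^2\le8a_k^2$. Thus $\eta\nabla V_1$ has Lipschitz constant at most $8K\eta\le1/4$, and it vanishes at the origin. For $u\ge0$,
$$U'(u)\ge a_-\phi(a_-u)+a_+\bar\phi(a_+u)\ge a_-\big(\phi(a_-u)+\bar\phi(a_-u)\big)=a_-^2u\ge u/2 .$$
It follows that $x^T\nabla V_0\ge\|x\|^2$ and $x^T\nabla V\ge\frac34\|x\|^2$. Since $\eta|R(y)|\le|y|/4$, we also have
$$x_2\dot x_1-x_1\dot x_2=x^T\nabla V+\eta x_1R(x_2)\ge\tfrac12\|x\|^2 .$$

*Proof of (ii).* Let $x_2\ge0$. From $b_k\le a_k$, $2b_k\le\gamma$ and $a_k\in\mathcal A_0$, we obtain
$$|\partial_2T_k|\le a_k\big[\phi(a_k(x_1+x_2))-\phi(a_k(x_1-x_2))\big]+\gamma\phi(\gamma x_2)\le\partial_2V_0 .$$
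Hence $\eta|\partial_2V_1|\le\eta K\,\partial_2V_0\le\frac12\partial_2V_0$. Both $R(x_2)$ and $\partial_2V$ are odd in $x_2$ and nonnegative for $x_2\ge0$, so $\dot V\le0$.

*Proof of (iii).* By (i), $V$ is positive definite, radially unbounded and strictly increasing along rays. Each $\Gamma$ is therefore a closed curve that meets every ray once.

If (4) is not stable, LaSalle's principle gives a nonzero solution on which $V$ is constant. By (i), it rotates with angular speed at least $1/2$, so it covers its level set. This gives (7).

Conversely, assume (7). The function $\dot V$ is locally Lipschitz and vanishes on $\Gamma$. By the radial bound in (i), $|\dot V|\le\mathrm{const}\cdot|V-E|$ near $\Gamma$. Gronwall's inequality shows that $\Gamma$ is invariant, and the rotation makes it a periodic orbit. ∎

Condition (7) says that $\Gamma$ must be vertical at every height where the damping acts. The next theorem turns this requirement into equation (1).

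**Theorem 1.** *Let (1) be balanced, and let $(A,B,C)$ be the second-order plant of Section IV-B. Then the following assertions hold.*

*(i) For every $\phi\in\mathrm{slope}[0,1]$, the origin of $\Sigma$ is Lyapunov stable and is the only equilibrium, and all solutions are bounded.*

*(ii) If $\Sigma$ is not stable for some $\phi\in\mathrm{slope}[0,1]$, then there is $X>0$ such that $\phi^\circ=X$ on $[2X,3X]$ and the functions*
$$v_i(t)=(\phi^\circ)'\big(X(p_i+\varepsilon t)\big)\qquad(0\le t\le1,\ 1\le i\le q)\tag{8}$$
*solve (1).*

*(iii) If (1) has a solution, then $\Sigma$ has a periodic orbit for some odd $\phi_{\rm wc}\in\mathrm{slope}[0,1]$.*

*In particular, $\Sigma$ is absolutely stable if and only if (1) has no solution, also in the odd case.*

*Proof of (i).* This follows from Lemma 1 (i) and (ii).

*Proof of (ii).* Replace $\phi$ by $\phi^\circ$, and take $\Gamma$ as in (7). Let $(X,0)\in\Gamma$ with $X>0$. After rescaling, we may assume $X=1$. Define
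$$y_0=\max\{y\ge0:V(1,y)=E\},\qquad \bar y=\max\{x_2:x\in\Gamma\}.$$
By (5), $(0,1)\in\Gamma$, so $\bar y\ge1$. We first prove that $y_0=\sigma$ and $\bar y=1$.

The function $V(1,\cdot)$ is nondecreasing on $[0,\infty)$, hence constant on $[0,y_0]$. Lemma 1 (ii) gives $\partial_2V_0(1,y_0)=0$, so every increment in (6) vanishes:
$$\begin{gathered}
\phi\text{ is constant on }[a(1-y_0),a(1+y_0)]\quad(a\in\mathcal A_0),\\
\bar\phi\text{ is constant on }[a(1-y_0),a(1+y_0)]\quad(a\in\mathcal A_1),\qquad \phi(\gamma y_0)=0 .
\end{gathered}\tag{9}$$
If $y_0>\sigma$, the intervals for $a_-$ and $a_+$ both contain a neighborhood of $1$. This is impossible, because $\phi+\bar\phi$ is the identity. Hence $y_0\le\sigma$.

Next, suppose that $(x_1,y)\in\Gamma$ with $y>0$ and $\partial_2V(x_1,y)=0$. By Lemma 1 (ii) and the monotonicity of (6), $\partial_2V(x_1,\cdot)$ vanishes on $[0,y]$. Thus $V(x_1,0)=E$, which gives $|x_1|=1$ and $y\le y_0$.

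The curve $\Gamma$ reaches every height in $(y_0,\bar y]$. By (7) and the preceding paragraph, $R=0$ on that interval. Consequently, $\phi$ is constant on $(\kappa y_0/2,\kappa\bar y]$ and $\bar\phi$ is constant on $(\kappa y_0/\sigma,2\kappa\bar y/\sigma]$. These intervals cannot overlap, so $\bar y\le y_0/\sigma$. Altogether,
$$1\le\bar y\le y_0/\sigma\le1,$$
as claimed.

With $y_0=\sigma$, relations (3) and (9) become
$$\phi'=0\ \text{ on }[0,\tfrac12]\cup\mathcal Z,\qquad\phi'=1\ \text{ on }[1,2].\tag{10}$$
In particular, $\phi=1$ on $[2,3]$.

We now evaluate $V$ at the points $(s,1)$ with $0\le s\le\sigma$. By (10), $U'$ is constant on $[1-\sigma,1+\sigma]$ and $F(\gamma s)=0$. Thus $V_0(s,1)=V_0(0,1)=E$, and
$$V(s,1)=E+\eta\,\theta(s),\qquad\theta(s):=V_1(s,1),\qquad \theta(0)=\theta'(0)=0.\tag{11}$$
The function $\theta'$ is Lipschitz, and
$$\theta''(s)=\sum_kc_k\big[\phi'(b_k+a_ks)+\phi'(b_k-a_ks)-2\phi'(a_ks)\big].$$
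Define $v_i$ by (8). By (10), $\phi'(p_i+\varepsilon t)=v_i(t)$ whenever $|\varepsilon t|\le1/2$, and this also holds for $i=0$. The points $b_k\pm a_ks$ lie within $\sigma+1/8<1/2$ of $p_{i_k}$.

Put $t=Qs/\varepsilon$. The first term in the bracket is then $v_{i_k}(\lambda_kt-\mu_k)$. The second is $v_{i_k}(-\lambda_kt-\mu_k)=0$. The third vanishes because $a_ks\le1/8$. Therefore
$$\theta''(s)=\rho(Qs/\varepsilon)\qquad(0\le s\le\sigma).\tag{12}$$
Here $Qs/\varepsilon$ runs over $[0,QL]$, which contains the support of $\rho$.

Since $\bar y=1$, we have $V(s,1)\ge E$ for all $s$; otherwise $\Gamma$ would contain a point above $(s,1)$. Thus $\theta\ge0$ on $[0,\sigma]$. On the other hand, (2) and (12) give
$$\int_0^\sigma\theta(s)\,ds=\frac12\int_0^\sigma(\sigma-s)^2\theta''(s)\,ds=0 .$$
Hence $\theta=0$ on $[0,\sigma]$, and $\rho=0$.

*Proof of (iii).* Given a solution of (1), define the odd function $\phi=\phi_{\rm wc}$ by
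$$\phi_{\rm wc}'(u)=\begin{cases}1,&u\in[1,2]\cup[\kappa,\infty),\\ v_i((u-p_i)/\varepsilon),&u\in[p_i,p_i+\varepsilon],\ 1\le i\le q,\\ 0,&\text{for all other }u\ge0 .\end{cases}$$
Put $E=V(1,0)$. We verify (7), and by symmetry it suffices to do so for $x_1,x_2\ge0$.

*Heights $x_2>1$.* Formulas (11) and (12) used only (5) and (10), which hold here. Hence $V(s,1)=E$ on $[0,\sigma]$. For $s>\sigma$, Lemma 1 (i) gives
$$\frac{d^2}{ds^2}V(s,1)\ge a_*^2\,\phi'\big(a_*(1+s)\big)-\frac14=a_*^2-\frac14>0 .$$
Thus $V(s,1)\ge E$ for all $s$. Since $V$ increases strictly along rays, $\Gamma$ has no point with $x_2>1$.

*Heights $\sigma\le x_2\le1$.* Here $[\kappa x_2/2,\kappa x_2]\subset[Q,\kappa]$ and $\kappa x_2/\sigma\ge\kappa$. Therefore $R(x_2)=0$.

*Heights $0\le x_2<\sigma$.* By (3) and (6), $\partial_2V_0(1,\cdot)=0$ on $[0,\sigma]$. Hence $\partial_2V(1,\cdot)=0$ and $V(1,\cdot)=E$ there. It remains to show that no other point at these heights belongs to $\Gamma$.

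If $x_1>1$, then $V(x)\ge V(x_1,0)>E$. Suppose $x_1<1$. The function $s\mapsto\partial_1V_0(s,\sigma)$ is nonnegative and nondecreasing on $[0,1]$, and by Lemma 1 (i) it is at least $s$ for $s\ge\sigma$. Its mean over $[x_1,1]$ is thus at least $(1-\sigma^2)/2>0.4$. On the same segment, $\eta|\partial_1V_1|<0.3$. Hence $V(x)\le V(x_1,\sigma)<V(1,\sigma)=E$.

This proves (7), and Lemma 1 (iii) completes the proof. ∎

### D. Illustrative Example

The way the orbit fixes the shape of $\phi$ is visible in a reduced model. For odd $\phi$, use (4) with $\eta=1/2$ and
$$V=U(x_1+x_2)+U(x_1-x_2),\quad U(u)=F(\tfrac23u)+\bar F(2u),\quad R(y)=\phi(y)+\bar\phi(3y)-\bar\phi(2y).$$
The coefficient matrices are
$$A=\begin{bmatrix}0&8\\-8&-\frac12\end{bmatrix},\qquad B=\begin{bmatrix}\frac23&-\frac23&-2&2&0&0&0\\[2pt]-\frac23&-\frac23&2&2&-\frac12&-\frac12&\frac12\end{bmatrix},$$
$$C^T=\begin{bmatrix}\frac23&\frac23&2&2&0&0&0\\[2pt] \frac23&-\frac23&2&-2&1&2&3\end{bmatrix}.$$
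For an undamped orbit through $(1,0)$, the argument above gives $1\le\bar y\le2y_0\le1$. It forces $\phi(u)=\max\{u-1,0\}$ on $[0,3]$. For this dead zone, the orbit is a square with rounded corners whose straight edges have length one.

Thus the loop is stable for every odd $\phi\in\mathrm{slope}[0,1]$, except those that agree on $[0,3X]$ with a dead zone of some threshold $X>0$. The term $V_1$ of the general construction places equation (1) on the top edge of such an orbit.

## V. Main Results for Undecidability of Absolute Stability

### A. Linear Constraints on Words

A *word system* has finitely many unknown functions $u_i$, which map the words over an alphabet $\{1,\dots,r\}$ to $[0,1]$. It consists of finitely many constraints with rational coefficients, of two kinds:

- initial conditions $u_i(\emptyset)=c$;
- affine equations or nonstrict inequalities among the values $u_i(\omega)$ and $u_i(d\omega)$, $1\le d\le r$, required for every word $\omega$.

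The next lemma uses the correspondence between digit expansions and two-scale equations, as in [18].

**Lemma 2.** *From a word system one can compute a balanced dilation equation that is solvable if and only if the word system is. Its pattern does not depend on the values of the coefficients. For any solution of the equation, the means of the corresponding unknowns over the cells $I_\omega$ defined below solve the word system.*

*Proof.* Inequalities become equations after adding slack unknowns, scaled to lie in $[0,1]$. Let $\tau_d(t)=(t+d)/(r+1)$ for $0\le d\le r$, and define
$$I_\emptyset=\tau_0([0,1]),\qquad I_{d\omega}=\tau_d(I_\omega)\quad(1\le d\le r).$$
These cells have disjoint interiors and total length one.

Introduce unknowns $v_i$ and $v_{i,d}$ as in Definition 2, and impose
$$v_i(t)=\sum_{d=0}^rv_{i,d}\big((r+1)t-d\big).$$
This says that $v_{i,d}=v_i\circ\tau_d$ on $[0,1]$. In each constraint, replace $u_i(\omega)$, $u_i(d\omega)$, $u_i(\emptyset)$ and the constant $1$ by $v_i(t)$, $v_{i,d}(t)$, $v_{i,0}(t)$ and $v_0(t)-v_0(t-1)$, respectively.

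A solution of the word system gives a solution of these equations by setting $v_i=u_i(\omega)$ on $I_\omega$. Conversely, averaging over the cells gives a solution of the word system.

The residuals $\rho_1,\rho_2,\dots$ of these finitely many equations are supported in $[0,1]$. They all vanish if and only if $\tilde\rho(t)=\sum_e\rho_e(t-e)$ does. Since $\tilde\rho$ has compact support, this is equivalent to the vanishing of
$$\rho(t)=\tilde\rho(t)-3\tilde\rho(t-1)+3\tilde\rho(t-2)-\tilde\rho(t-3).$$
A third difference satisfies (2). Dividing by a constant gives $|c_k|\le1$. ∎

We use the standard reduction to the modified Post correspondence problem [19, Sec. 8.5], with all words reversed. For every r.e. set $\mathcal S\subset\mathbb N$, it provides finitely many pairs of words $(\alpha_d,\beta_d)$ and words $\zeta_j=\pi\,\mathtt 1^j\,\pi'$, with $\pi,\pi'$ fixed, such that
$$j\in\mathcal S\iff\alpha(h)=\beta(h)\,\zeta_j\ \text{ for some index word }h .\tag{13}$$
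Here $\alpha(d_1\cdots d_l)=\alpha_{d_1}\cdots\alpha_{d_l}$, and likewise for $\beta$. We test equality of words by a squared difference of their numerical values, a device familiar from probabilistic automata [20].

**Lemma 3.** *For an r.e. set $\mathcal S$ and $j\in\mathbb N$, one can compute a word system $\mathcal W(\mathcal S,j)$, with a distinguished letter $\star$ and a distinguished unknown $y$, such that:*

*(i) every solution has $y(\star^\nu)=0$ whenever $j+\nu\in\mathcal S$;*

*(ii) some solution has $y(\star^\nu)=1$ whenever $j+\nu\notin\mathcal S$.*

*Only the initial values depend on $j$.*

*Proof.* Identify the letters of the words in (13) with digits in $\{1,\dots,N-2\}$, for a large base $N$. Put $[\xi]=\sum_l\xi_lN^{-l}$ for a word $\xi=\xi_1\xi_2\cdots$. Two distinct words $\xi,\xi'$, padded with zeros, differ within the first $|\xi|+1$ digits. Hence
$$\big|[\xi]-[\xi']\big|\ge N^{-|\xi|-2}.\tag{14}$$
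The rational number $z_\infty=\lim_j[\zeta_j]$ satisfies $[\zeta_{j+1}]-z_\infty=([\zeta_j]-z_\infty)/N$.

The alphabet of the word system consists of the indices $d$ and one more letter $\star$. Impose
$$\begin{aligned}
u(\emptyset)&=0,& u(d\omega)&=[\alpha_d]+N^{-|\alpha_d|}u(\omega),& u(\star\omega)&=u(\omega),\\
\hat u(\emptyset)&=[\zeta_j],& \hat u(d\omega)&=[\beta_d]+N^{-|\beta_d|}\hat u(\omega),& \hat u(\star\omega)&=z_\infty+(\hat u(\omega)-z_\infty)/N .
\end{aligned}$$
These recursions determine $u$ and $\hat u$ and keep them in $[0,1]$. For an index word $h$, they give
$$u(h\star^\nu)=[\alpha(h)],\qquad \hat u(h\star^\nu)=[\beta(h)\zeta_{j+\nu}].$$
The products $u^2$, $u\hat u$ and $\hat u^2$ satisfy affine recursions jointly with $u$ and $\hat u$. Add them as unknowns, with these recursions and their initial values. Then $\delta=(u-\hat u)^2$ is a linear combination of unknowns.

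Let $\ell=\max_d|\alpha_d|$ and $\Theta=N^{2\ell+4}$. Finally, impose
$$y(\omega)\le\Theta\,\delta(\omega),\qquad y(\omega)\le\Theta\,y(d\omega)\quad\text{for each index }d .$$
By iteration, every solution is bounded above by
$$y^*(\omega)=\min\Big\{1,\ \inf_h\Theta^{|h|+1}\delta(h\omega)\Big\},$$
where $h$ runs over the index words. The function $y^*$ itself satisfies both inequalities.

If $j+\nu\in\mathcal S$, then (13) gives $y^*(\star^\nu)=0$. Otherwise, (14) gives $\delta(h\star^\nu)\ge N^{-2\ell|h|-4}\ge\Theta^{-|h|-1}$ for every $h$, so $y^*(\star^\nu)=1$. ∎

### B. Undecidability for Second-Order Plants

**Theorem 2.** *There exist an integer $m$, a Hurwitz matrix $A\in\mathbb Q^{2\times2}$ and a matrix $C\in\mathbb Q^{m\times2}$ for which the following assertions hold, also in the odd case.*

*(i) Deciding from $B\in\mathbb Q^{2\times m}$ whether $\Sigma$ is absolutely stable is many-one equivalent to the halting problem.*

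*(ii) The set of $B\in\mathbb Q^{2\times m}$ for which $\Sigma$ is not absolutely stable is not r.e. Hence every sound family of finite, algorithmically checkable instability certificates misses some of these plants.*

*(iii) The problem remains undecidable when $B$ is accompanied by a rank-two solution of the dual LMI with real algebraic entries.*

*Proof of (i).* Let $\mathcal S$ be the halting set, and add the condition $y(\emptyset)=1$ to $\mathcal W(\mathcal S,j)$. By Lemma 3, the resulting word system is solvable if and only if $j\notin\mathcal S$. Lemma 2 and Theorem 1 turn it effectively into a plant $(A,B_j,C)$ that is absolutely stable if and only if $j\in\mathcal S$. The pattern does not depend on $j$, so neither do $m$, $A$ and $C$.

For the reverse reduction, it suffices to show that absolute stability is r.e. Define
$$J_T=\max_{\phi,\ \|x(0)\|=1}\ \min_{t\in\{1,\dots,T\}}\|x(t)\| .$$
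The admitted $\phi$ form a compact set under locally uniform convergence, and solutions depend continuously on $\phi$ and $x(0)$. Thus absolute stability implies $J_T<1/2$ for some $T$. Conversely, if $J_T<1/2$, rescaling shows that every solution halves its norm at some time in $\{1,\dots,T\}$. Growth in between is bounded, so iteration gives exponential stability.

The number $J_T$ can be computed to any precision. Indeed, on $[0,T]$ the solutions stay in an explicit ball, and Gronwall's inequality reduces the maximum, with an explicit error, to finitely many rational initial states and piecewise linear functions. A search over $T$ and the precision therefore terminates exactly when $\Sigma$ is absolutely stable.

*Proof of (ii).* The complement of the halting set is not r.e., and the map $j\mapsto B_j$ reduces it to the set in question. A sound and complete family of certificates would allow this set to be enumerated.

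*Proof of (iii).* Suppose that an algorithm solves this problem. Given $j$, use real quantifier elimination to decide whether the dual LMI for $B_j$ has a solution of rank at most two, and to compute an algebraic one if it does. If there is none, $\Sigma$ is absolutely stable by Propositions 1 and 2. If there is one, its rank is two, since Theorem 1 (i) excludes nonzero equilibria, and the supposed algorithm applies. This decides whether $j\in\mathcal S$, a contradiction. ∎

### C. Destabilizing Nonlinearities That Cannot Be Extracted

We call $\phi\in\mathrm{slope}[0,1]$ *computable* if an algorithm approximates $\phi(z)$ to any requested precision for every rational $z$. We call it *piecewise $C^1$* if each compact interval splits into finitely many closed intervals on which $\phi$ is $C^1$. The latter class contains the piecewise linear functions constructed in [4], with arbitrary real breakpoints.

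**Theorem 3.** *There is a second-order plant with rational $(A,B,C)$ and Hurwitz $A$ for which the following assertions hold.*

*(i) The system $\Sigma$ has a periodic orbit for some odd $\phi\in\mathrm{slope}[0,1]$.*

*(ii) The system $\Sigma$ is stable for every $\phi\in\mathrm{slope}[0,1]$ that is computable or piecewise $C^1$.*

*Proof of (i).* There are disjoint r.e. sets $\mathcal S,\mathcal S'$ such that no decidable set contains one and avoids the other [21]. Both are necessarily infinite. By repeating a pair in (13), we may assume that $\mathcal W(\mathcal S,0)$ and $\mathcal W(\mathcal S',0)$ have the same alphabet. Combine them with separate unknowns, and call their distinguished unknowns $y$ and $y'$. Add an unknown $\chi$ with
$$\chi(\emptyset)=1,\qquad\chi(\star\omega)=\chi(\omega),\qquad\chi(d\omega)=0,\qquad y(\omega)+y'(\omega)\ge\chi(\omega).$$
Thus $\chi$ is the indicator of the words $\star^\nu$. Since $\mathcal S$ and $\mathcal S'$ are disjoint, the solutions in Lemma 3 (ii) satisfy the last inequality. Apply Lemma 2, take the plant of Section IV-B, and use Theorem 1 (iii).

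*Proof of (ii).* Suppose that $\Sigma$ is not stable for $\phi$. Take $X$ and the $v_i$ from Theorem 1 (ii), and let $v_i$ be the unknown that corresponds to $y$. Its mean over $I_{\star^\nu}=[t_\nu,t_\nu']$ is
$$y_\nu=\frac{\phi^\circ(X(p_i+\varepsilon t_\nu'))-\phi^\circ(X(p_i+\varepsilon t_\nu))}{X\varepsilon\,(t_\nu'-t_\nu)} .$$
Lemma 2, Lemma 3 (i) and the constraint $y+y'\ge\chi$ give
$$y_\nu=0\quad(\nu\in\mathcal S),\qquad y_\nu=1\quad(\nu\in\mathcal S').\tag{15}$$

Suppose that $\phi$ is computable. Then so is $X$, because $X=\phi^\circ(z)$ for any fixed rational $z\in[2X,3X]$. Since $\phi^\circ$ is Lipschitz, we can compute from $\nu$ a rational number within $1/4$ of $y_\nu$. Comparing it with $1/2$ separates $\mathcal S$ from $\mathcal S'$, a contradiction.

Suppose that $\phi$ is piecewise $C^1$. Then so is $\phi^\circ$. The cells $I_{\star^\nu}$ shrink to the fixed point of $\tau_\star$ from the left, so $y_\nu$ converges. This contradicts (15), since both sets are infinite. ∎

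## VI. Conclusions

For stable, strictly proper plants with a repeated nonlinearity of slope in $[0,1]$, we located the order at which instability certificates cease to be complete. At order one, the rank-one dual certificate settles every case. At order two, absolute stability is undecidable, and destabilizing nonlinearities may exist without any of them being computable.

The results concern the exact problem for the full Lipschitz class. The number of channels is fixed but large, the constructed loops are always Lyapunov stable, and their destabilizing nonlinearities necessarily have corners. Three questions for second-order plants are therefore not settled here: the smallest $m$ for which undecidability occurs, whether the slope margin can always be approximated, and whether the problem is decidable when only $C^1$ nonlinearities are admitted.

## References

[1] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Automat. Control*, vol. 42, 1997.

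[2] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[3] J. Carrasco, M. C. Turner, and W. P. Heath, "Zames-Falb multipliers for absolute stability: From O'Shea's contribution to convex searches," *Eur. J. Control*, vol. 28, 2016.

[4] H. Gyotoku, T. Yuno, Y. Ebihara, V. Magron, D. Peaucelle, and S. Tarbouriech, "On dual of LMIs for absolute stability analysis of nonlinear feedback systems with static O'Shea-Zames-Falb multipliers," arXiv:2411.14339.

[5] H. Gyotoku, T. Yuno, Y. Ebihara, D. Peaucelle, S. Tarbouriech, and V. Magron, "Detecting destabilizing nonlinearities in absolute stability analysis of discrete-time feedback systems," arXiv:2503.05875.

[6] P. Seiler and J. Carrasco, "Construction of periodic counterexamples to the discrete-time Kalman conjecture," *IEEE Control Syst. Lett.*, vol. 5, 2021.

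[7] V. Magron et al., "LMI hierarchies for stability analysis of ReLU feedback systems," arXiv:2403.04016.

[8] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities," *IEEE Trans. Automat. Control*, vol. 69, 2024.

[9] A. Kharitenko, "Existence of stable Lur'e systems for which the O'Shea-Zames-Falb stability test fails," arXiv:2607.23599.

[10] V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *J. Comput. System Sci.*, vol. 62, 2001.

[11] V. D. Blondel and J. N. Tsitsiklis, "The boundedness of all products of a pair of matrices is undecidable," *Systems Control Lett.*, vol. 41, 2000.

[12] "Uniform stability of continuous-time switched linear systems is undecidable," arXiv:2612.44214.

[13] M. Korda, "Lyapunov stability of polynomial vector fields is undecidable," arXiv:2609.22058.

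[14] I. O. Shevchenko, J. Liu, and X. Liu, "Global asymptotic stability of homogeneous polynomial vector fields is undecidable," arXiv:2610.12434.

[15] R. Feßler, "A proof of the two-dimensional Markus-Yamabe stability conjecture and a generalization," *Ann. Polon. Math.*, vol. 62, 1995.

[16] C. Gutierrez, "A solution to the bidimensional global asymptotic stability conjecture," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 12, 1995.

[17] C. Olech, "On the global stability of an autonomous system on the plane," *Contributions to Differential Equations*, vol. 1, 1963.

[18] I. Daubechies and J. C. Lagarias, "Two-scale difference equations II. Local regularity, infinite products of matrices and fractals," *SIAM J. Math. Anal.*, vol. 23, 1992.

[19] J. E. Hopcroft and J. D. Ullman, *Introduction to Automata Theory, Languages, and Computation*, Addison-Wesley, 1979.

[20] V. D. Blondel and V. Canterini, "Undecidable problems for probabilistic automata of fixed dimension," *Theory Comput. Syst.*, vol. 36, 2003.

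[21] H. Rogers, Jr., *Theory of Recursive Functions and Effective Computability*, McGraw-Hill, 1967.
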